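\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}

\title{\LARGE \bf
A Critical Offset for Zero Event Rate in Extremum Seeking on\\ Nonnegative Scalar Quadratic Maps with a Small Relative Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodrigues, Oliveira, Krsti\'c and Jiang recently analyzed an extremum seeking loop that is updated whenever the sampling error exceeds $\sigma|\hat G|+\varepsilon$, where $\hat G$ is the measured gradient estimate. We ask how few updates this loop can use. For scalar quadratic maps that do not change sign, and for small $\sigma$, the answer switches when the offset $\varepsilon$ crosses the amplitude $\bar d$ of $\hat G$ at the optimizer. If $\varepsilon<(1-\sigma)\bar d$, every one and a half dither periods contain an event, whatever the gain, frequency and initial condition. Under the known small-gain conditions, each period contains more than $33\,000$ events. If $\varepsilon>\bar d$, the dither frequency $\omega$ is large and $\sigma\omega$ is small, the loop converges from any prescribed bounded set. Its residual radius approaches the dither amplitude as $\varepsilon\downarrow\bar d$ and $\omega\to\infty$. For almost every such $\sigma$, the number of events up to time $t$ is $\mathcal O(t/\ln t)$, and it is not $o(t/\ln t)$ unless no event ever occurs. The proof reduces the held value exactly to an orbit of a skew tent map.
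\end{abstract}

\section{INTRODUCTION}

Extremum seeking (ES) locates the optimum of an unknown map by correlating its output with a sinusoidal probe \cite{KW}. Event-triggered control saves transmissions by holding the input until the sampling error becomes too large \cite{T}. The two are not obviously compatible, since the probe keeps the measured signal moving after the optimum has been found.

They were combined in \cite{ROHDK}, with a trigger designed for the average system. Rodrigues, Oliveira, Krsti\'c and Jiang then placed the trigger on the measured gradient estimate and added a positive offset, for scalar maps in \cite{S} and multivariable maps in \cite{M}. Their small-gain theorems give local practical stability for small offsets, with a minimum inter-event time of order $\varepsilon/\omega$. In source seeking, triggering on a filtered estimate gives a minimum inter-event time independent of $\omega$ \cite{NH}. Such estimates bound the number $N(t)$ of events by a linear function of $t$. They do not say whether linear growth is necessary.

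We study this question for the loop of \cite{S}, without modifying it, on maps that do not change sign. The answer depends on a constant that appears in \cite{S} only as a disturbance bound, the amplitude $\bar d$ of the gradient estimate at the optimizer. We prove:
\begin{itemize}
\item a lower bound on $N(t)$ of order $\omega t$ whenever $\varepsilon<(1-\sigma)\bar d$, which rises to $16\,926$ events per half period under the conditions of \cite{S};
\item semi-global practical convergence for every $\varepsilon>\bar d$, provided that $\omega$ is large and $\sigma\omega$ is small;
\item in that regime, finitely many events for $\sigma=0$ and, for almost every $\sigma>0$, the law $0<\limsup_{t\to\infty}N(t)\ln t/t<\infty$ along every solution that has an event.
\end{itemize}
To our knowledge, a vanishing event rate has not been established before for this loop.

Several ingredients have precedents. Regional results without averaging are known for continuously updated ES \cite{KK}. For $\sigma=0$ the trigger is send-on-delta sampling \cite{Mi}. Chaotic inter-event times in linear systems are studied in \cite{GM}, and invariant densities were applied to quantized feedback in \cite{D}. Our logarithm has the same origin as the one in Khintchine's law for sums of continued fraction digits \cite{Kh}. The closest dynamical results are those of Bruin \cite{B} and Schnellmann \cite{Sch}, by which the turning point of a tent or skew tent map is typical for almost every parameter. We follow their strategy of comparing parameter space with phase space. However, we need an unbounded observable, and our orbit starts wherever the transient leaves it. The transversality that \cite{Sch} assumes for general starting points must therefore be proved.

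\textit{Notation:} $\N=\{0,1,\ldots\}$, $\Leb$ is Lebesgue measure and $BV$ is the space of functions of bounded variation. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between two positive constants.

\section{PROBLEM STATEMENT}

The map, the probed input and the gradient estimate are
\begin{align}
y&=Q^{\ast}+\frac{H^{\ast}}{2}(\theta-\theta^{\ast})^{2}\,,\label{eq:map}\\
\theta&=\hat\theta+a\sin(\omega t)\,,\qquad \hat G=a\sin(\omega t)\,y\,,\nonumber
\end{align}
with $a,\omega>0$ and period $T:=2\pi/\omega$. The estimate obeys
\begin{align}
\dot{\hat\theta}(t)=k\,\hat G(t_i)\,,\quad t\in[t_i,t_{i+1})\,.\label{eq:u}
\end{align}

\begin{assumption}\label{ass}
$kH^{\ast}<0$ and $Q^{\ast}H^{\ast}\geq0$.
\end{assumption}

This assumption is in force throughout. Its first inequality is the usual choice of sign. The second, which \cite{S} does not need, means that we minimize a nonnegative cost or maximize its negative.

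\begin{definition}[Event generator of \cite{S}]\label{def}
For $0\leq\sigma<1$ and $\varepsilon>0$, let $t_0=0$ and
\begin{align}
t_{i+1}:=\inf\{t>t_i:|\hat G(t_i)-\hat G(t)|>\sigma|\hat G(t)|+\varepsilon\}\,,\nonumber
\end{align}
where $\hat G(t)$ is evaluated with the control still held and $\inf\emptyset=+\infty$. The events are the finite $t_i$ with $i\geq1$, and $N(t)$ counts those in $(0,t]$.
\end{definition}

As in \cite{S}, we set $\tilde\theta:=\hat\theta-\theta^{\ast}$, $h:=|H^{\ast}|$ and
\begin{align}
\bar d:=a\left(|Q^{\ast}|+\frac{a^{2}h}{2}\right).\label{eq:dbar}
\end{align}
For a fast dither and a small initial error, \cite[Thm.~1]{S} guarantees $|\tilde\theta(t)|<R$ and practical convergence under the conditions
\begin{align}
\begin{split}
\kappa&:=48\sigma+24(1+\sigma)R/a<1\,,\\
\sigma\bar d+\varepsilon&\leq(1-\kappa)a^{2}hR/192\,.
\end{split}\label{eq:SG}
\end{align}
Our aim is to find the offsets for which convergence is compatible with $N(t)/t\to0$.

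\section{STRUCTURE OF THE TRIGGERED LOOP}

\subsection{Normalized Variables}

Let $s:=\omega t$, $x:=\tilde\theta/a$ and $G:=\sgn(H^{\ast})\hat G/\varepsilon$. Let $g$ be the held value of $G$, taken right-continuous. Then $g(0)=0$ and
\begin{align}
x'&=-\mu g\,,\qquad G=\Gamma(\sin s,x)\,,\label{eq:loop}\\
\Gamma(r,x)&:=br\left(q+(x+r)^{2}\right),\nonumber
\end{align}
where
\begin{align}
\mu:=\frac{|k|\varepsilon}{a\omega}\,,\quad b:=\frac{a^{3}h}{2\varepsilon}\,,\quad q:=\frac{2|Q^{\ast}|}{a^{2}h}\,.\nonumber
\end{align}
The amplitude of $G$ for frozen $x$ is
\begin{align}
P(x):=\max_{|r|\leq1}|\Gamma(r,x)|=b\left(q+(1+|x|)^{2}\right),\nonumber
\end{align}
so that $P(0)=\bar d/\varepsilon$.

\subsection{Dynamics of the Held Value}

The functions $G\mapsto G\pm\sigma|G|$ are increasing. Hence $|g-G|\leq\sigma|G|+1$ is equivalent to $L(g)\leq G\leq U(g)$, with the increasing maps
\begin{align}
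U(g):=\frac{g+1}{1-\sigma\sgn(g+1)}\,,\qquad L(g):=-U(-g)\,.\label{eq:UL}
\end{align}
Since $G$ is continuous, each event replaces $g$ by $U(g)$ (an \emph{up event}) or by $L(g)$ (a \emph{down event}). The jump has size $1+\sigma|G|$. Define the skew tent map
\begin{align}
f_{\sigma}(w):=\begin{cases}(\sigma-w)/(1-\sigma^{2})\,,&w\leq\sigma\,,\\ (w-\sigma)/(1-\sigma)^{2}\,,&w\geq\sigma\,.\end{cases}\label{eq:f}
\end{align}
Let $\mathcal X$ be the countable set of rational functions of $\sigma$ with rational coefficients that have a pole at $1$ and no finite poles other than $\pm1$. No member of $\mathcal X$ vanishes at a transcendental number.

\begin{lemma}\label{lem:held}
Let $0\leq\sigma<1/4$.
\begin{enumerate}
\item[(i)] After any positive number of events, $|g|=X(\sigma)$ for some $X\in\mathcal X$.
\item[(ii)] If $0\leq w\leq1/4$, then $f_{\sigma}(w)\leq\max\{2\sigma,w-\sigma/2\}$.
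\item[(iii)] If $-1/4\leq g\leq0$, then $g^{+}:=L(U(g))$ satisfies $g^{+}\geq g$ and $|g^{+}|=f_{\sigma}(|g|)$.
\end{enumerate}
\end{lemma}

\textit{Proof:} The first event gives $g=\pm1/(1-\sigma)$. The set $\mathcal X$ is closed under changes of sign, addition of rational polynomials and division by $1\pm\sigma$, so (i) follows from (\ref{eq:UL}). For $w\leq\sigma$ we have $f_\sigma(w)\leq2\sigma$. For $\sigma\leq w\leq1/4$,
\begin{align}
w-f_{\sigma}(w)=\frac{\sigma\,(1-(2-\sigma)w)}{(1-\sigma)^{2}}\geq\frac{\sigma}{2}\,,\nonumber
\end{align}
which proves (ii). With $w=|g|$ we have $U(g)-1=(\sigma-w)/(1-\sigma)$. Thus $g^{+}=f_{\sigma}(w)\geq0$ if $w\leq\sigma$, and $g^{+}=-f_{\sigma}(w)\geq-w$ otherwise. \hfill$\blacksquare$

\subsection{Drift over One Dither Period}\label{sec:period}

In this subsection $\varepsilon>\bar d$, so there is a unique $\xi>0$ with $P(\xi)=1$. Fix $\bar x\geq\xi+1$. Let $K\geq1$ bound both partial derivatives of $\Gamma$ in absolute value on $|r|\leq1$, $|x|\leq\bar x+1$. On that set $|\Gamma(r,x)|\leq K|r|$. Put
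\begin{align}
\beta:=\min\left\{\frac14,\frac{b\xi}{6K^{2}}\right\},\qquad\alpha:=\frac{\beta}{4K}\,,\nonumber
\end{align}
fix
\begin{align}
0<\eta<\min\left\{\frac{\alpha}{2\pi},\,1-P\Big(\frac{\xi}{2}\Big),\,b\xi\sin^{2}\alpha,\,\frac{b\sin^{3}\alpha}{32}\right\},\label{eq:eta}
\end{align}
and let $\eta_0:=\eta/(23K^{2})$. None of these constants depends on $\mu$ or $\sigma$. Note that $K\alpha\leq1/16$ and $\eta<\beta$.

Write $s_j:=\alpha+2\pi j$, $x_j:=x(s_j)$ and $g_j:=g(s_j)$. \emph{Period} $j$ is the interval $(s_j,s_{j+1}]$. It is \emph{active} if it contains an event and \emph{idle} otherwise. Let $m(s)$ be the number of up events minus the number of down events in $(0,s]$.

Suppose that $\mu\leq\eta_0$, $|x_j|\leq\bar x$ and $|g_j|\leq1$. After $s_j$, and while $|x|\leq\bar x+1$,
\begin{align}
|G|,|g|\leq K\,,\qquad|x'|\leq K\mu\,,\qquad|G'|\leq2K\,.\label{eq:apriori}
\end{align}
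Events are then at least $1/(2K)$ apart, so a period contains at most $14K$ of them. Each changes $g-m$ by at most $K\sigma$. Since $6\pi K\mu<1$, the solution exists and obeys these bounds on all of $[s_j,s_{j+3}]$.

\begin{lemma}[Every active period makes progress]\label{lem:period}
Let $\mu,\sigma\leq\eta_0$ and suppose that
\begin{align}
m(s_j)=0\,,\qquad|x_j|\leq\bar x\,,\qquad|g_j|\leq\eta_0\,.\label{eq:hyp}
\end{align}
Then $m(s_{j+1})=0$ and $|g_{j+1}-g_j|\leq14K^{2}\sigma$. If period $j$ is active, then:
\begin{enumerate}
\item[(i)] $|x_j|\geq\xi/2$ and $\sgn(x_j)(x_{j+1}-x_j)\leq-\alpha\mu$;
\item[(ii)] if also $P(x_j)\leq1+\beta$, the period contains exactly two events, up then down if $x_j>0$, and down then up if $x_j<0$.
\end{enumerate}
\end{lemma}

\textit{Proof:} \textit{Step 1 (Two half waves).} During the period,
\begin{align}
|g-m|&\leq\eta_0+14K^{2}\sigma\leq\eta\,,\qquad|G-g|\leq1+K\sigma\,,\nonumber\\
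|G&-\Gamma(\sin s,x_j)|\leq2\pi K^{2}\mu\,,\nonumber
\end{align}
and $G=g$ at events. Set $\Gamma_{\pm}(\tau):=\Gamma(\sin\tau,\pm|x_j|)$. For $\tau\in[\alpha,\pi+\alpha]$, consider the functions $m(2\pi j+\tau)$ and $-m(2\pi j+\pi+\tau)$. Call them $m_+$ and $m_-$, in this order if $x_j\geq0$ and in the opposite order otherwise. Since $\Gamma(-r,x)=-\Gamma(r,-x)$, the choice of $\eta_0$ gives
\begin{align}
|\Gamma_{\pm}-m_{\pm}|\leq\begin{cases}1+\eta&\text{at all times,}\\ \eta&\text{at the jumps of }m_{\pm}\,.\end{cases}\label{eq:star}
\end{align}

\textit{Step 2 (Return to level zero).} Suppose $m_{\pm}(\alpha)=0$. Because $\Gamma_{\pm}\geq-1/16$ on $[\alpha,\pi+\alpha]$, no jump leads to $-1$, so $m_{\pm}\geq0$. Because $\Gamma_{\pm}\leq1/16$ on $[\pi-\alpha,\pi+\alpha]$, no jump there leads to a positive value.

For any $x$, one of the numbers $r=-\sin\alpha$ and $r=-\frac12\sin\alpha$ has $|x+r|\geq\frac14\sin\alpha$. For that $r$ we get $\Gamma(r,x)\leq-b\sin^{3}\alpha/32<-\eta$. Thus (\ref{eq:star}) forces $m_{\pm}=0$ somewhere in $[\pi,\pi+\alpha]$, and hence $m_{\pm}(\pi+\alpha)=0$. Applying this to the two half waves in turn gives $m(s_{j+1})=0$, and the bound on $g_{j+1}-g_j$ follows.

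\textit{Step 3 (Comparison).} Let the period be active. Its first event leads to $|m|=1$, so $P(x_j)\geq1-\eta$ and, by (\ref{eq:eta}), $|x_j|\geq\xi/2$. Therefore
\begin{align}
\Gamma_+-\Gamma_-=4b|x_j|\sin^{2}\tau\geq2b\xi\sin^{2}\tau\,.\label{eq:gap}
\end{align}
We claim that $m_+\geq m_-$ on $[\alpha,\pi-\alpha]$. At a first violation, one of the two functions would jump and $m_-\geq m_++1$. Then (\ref{eq:star}) would give $\Gamma_+-\Gamma_-\leq2\eta$, contradicting (\ref{eq:gap}) and (\ref{eq:eta}). We also have
\begin{align}
\Gamma_+(\tau)\leq1+\beta\ \Longrightarrow\ \Gamma_-(\tau)\leq1-2\beta\,.\label{eq:dagger}
\end{align}
Indeed, $\Gamma_-\leq1/2$ when $|\sin\tau|\leq1/(2K)$, and otherwise the gap (\ref{eq:gap}) is at least $3\beta$.

\textit{Step 4 (Strict gain).} By Steps 2 and 3, $m_+$ first equals $1$ at some $\tau_1\leq\pi-\alpha$. Up to $\tau_1$ we have $\Gamma_+\leq1+\eta$, so (\ref{eq:dagger}) applies. The functions $\Gamma_{\pm}$ are $K$-Lipschitz and $4K\alpha=\beta$. Hence
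\begin{align}
\Gamma_-&\leq1-\beta<1-\eta&&\text{on }[\alpha,\tau_1+4\alpha]\,,\nonumber\\
\Gamma_+&\geq1-\eta-\beta>1/2&&\text{on }[\tau_1,\tau_1+4\alpha]\,.\nonumber
\end{align}
The second interval must therefore lie in $[\alpha,\pi-\alpha]$, and on it $m_-=0$ and $m_+\geq1$. On $[\pi-\alpha,\pi+\alpha]$, (\ref{eq:star}) gives $m_-\leq1$. Altogether $\int(m_+-m_-)d\tau\geq4\alpha-2\alpha$, and
\begin{align}
\sgn(x_j)\int_{s_j}^{s_{j+1}}g\,ds\geq2\alpha-2\pi\eta\geq\alpha\,.\nonumber
\end{align}
With (\ref{eq:loop}), this proves (i).

\textit{Step 5 (A single pair of events).} If $P(x_j)\leq1+\beta$, then (\ref{eq:star}) and (\ref{eq:dagger}) give $m_-\equiv0$ and $m_+\leq1$. The function $\Gamma_+$ increases on $[0,\pi/2]$ and decreases on $[\pi/2,\pi]$, so $\{\Gamma_+\geq1-\eta\}$ is an interval. Jumps of $m_+$ to $1$ occur inside it, and jumps to $0$ occur outside it. There is thus exactly one of each. \hfill$\blacksquare$

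\section{MAIN RESULTS}

\subsection{Lower Bound Below the Critical Offset}

A \emph{peak} is a time at which $|\sin(\omega t)|=1$.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass} hold and let $0\leq\sigma<1$. For every gain magnitude, frequency and initial condition, the following statements hold on the interval of existence of the solution.
\begin{enumerate}
\item[(a)] If $\varepsilon<(1-\sigma)\bar d$, every closed interval of length $3T/2$ contains an event.
\item[(b)] If $|\hat G|\geq A$ at two consecutive peaks, at least $2A/(\sigma A+\varepsilon)-2$ events occur between them. The value $A=a|Q^{\ast}|$ is always admissible.
\item[(c)] If (\ref{eq:SG}) holds and $|\tilde\theta|\leq R$, at least $16\,926$ events occur between any two consecutive peaks.
\end{enumerate}
\end{theorem}

\textit{Proof:} (a) Suppose that such an interval has no event. Then $g$ is constant and $x$ is affine on it. Since $G$ vanishes somewhere, $|g|\leq1$. Thus $G$ stays in an interval of length $U(g)-L(g)=2/(1-\sigma)$.

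Let $v_1,v_2,v_3$ be the values of $x+\sin s$ at three consecutive peaks. As $x$ is affine, $|v_1-2v_2+v_3|=4$. Hence $|v_i|+|v_2|\geq2$ for $i=1$ or $i=3$, and so $v_i^{2}+v_2^{2}\geq2$. The values of $G$ at these two peaks differ by
\begin{align}
b\left(2q+v_i^{2}+v_2^{2}\right)\geq\frac{2\bar d}{\varepsilon}>\frac{2}{1-\sigma}\,,\nonumber
\end{align}
which is a contradiction.

(b) The sign of $\hat G$ alternates from peak to peak. There is therefore a subinterval on which $|\hat G|\leq A$ and $\hat G$ travels from one of the values $\pm A$ to the other. On it, both the sampling error and the jumps of the held value are at most $\sigma A+\varepsilon$. The held value must change by at least $2A-2(\sigma A+\varepsilon)$, which gives the count. Assumption~\ref{ass} gives $|y|\geq|Q^{\ast}|$.

(c) From (\ref{eq:SG}), $R\leq\kappa a/24$ and
\begin{align}
\sigma\bar d+\varepsilon\leq\frac{\kappa(1-\kappa)a^{3}h}{4608}\leq\frac{\bar d}{9216}\,.\nonumber
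\end{align}
Since $|x|\leq1/24$, item (b) applies with $A=(23/24)^{2}\bar d$. It yields at least $2\cdot8464-2$ events. \hfill$\blacksquare$

\subsection{Reciprocal Sums Along Tent Map Orbits}

Above the critical offset, the held values will follow an orbit $w_n$ of $f_\sigma$, and the waiting times will be comparable to $1/w_n$. We first estimate their sum.

We use one classical result \cite{LY,HK}. For a map of a compact interval with finitely many $C^{2}$ monotone branches and $\inf|f'|>1$, the transfer operator $\mathcal L$ on $BV$ is power bounded, has essential spectral radius less than one, and fixes a probability density.

\begin{lemma}\label{lem:tent}
Let $X\in\mathcal X$, $w_n(\sigma):=f_{\sigma}^{n}(X(\sigma))$ and $S_n:=\sum_{j<n}1/w_j$. For almost every $\sigma$ in $D:=\{\sigma\in(0,1/4):0<X(\sigma)<1/2\}$,
\begin{align}
0<\liminf_{n\to\infty}\frac{S_n}{n\ln n}<\infty\,.\label{eq:nlogn}
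\end{align}
\end{lemma}

\textit{Proof:} \textit{Step 1 (Itineraries).} For $\sigma\in(0,1/4)$, the map $f_\sigma$ sends $Y:=[0,1/2]$ into itself. There it is $2$-Lipschitz in $w$ and $4$-Lipschitz in $\sigma$. Its branches are $(w-\sigma)/p_{\pm}$, where the symbol $\pm$ is the sign of $w-\sigma$ and
\begin{align}
p_+:=(1-\sigma)^{2}\,,\qquad p_-:=-(1-\sigma^{2})\,.\nonumber
\end{align}
Both branches preserve $\mathcal X$, and $f_{\sigma}(0)\in\mathcal X$. For transcendental $\sigma$, therefore, the orbits of $X(\sigma)$ and of $0$ never meet the turning point $\sigma$.

For $\bi\in\{+,-\}^{\N}$, let $\bi^{(n)}$ be $\bi$ without its first $n$ symbols, and set
\begin{align}
\Pi_n^{\bi}:=p_{i_0}\cdots p_{i_{n-1}}\,,\qquad V_{\bi}(\sigma):=\sigma\sum_{n\geq0}\Pi_n^{\bi}(\sigma)\,.\nonumber
\end{align}
The series converges uniformly, also in $\bi$, on a complex neighborhood of each compact subset of $(0,1]$. Hence $V_{\bi}$ is analytic on $(0,1]$, and $V_{\bi}$ and $V_{\bi}'$ are jointly continuous in $(\bi,\sigma)$. Moreover,
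\begin{align}
V_{\bi}=\sigma+p_{i_0}V_{\bi^{(1)}}\,,\label{eq:V}
\end{align}
and a point of $Y$ with itinerary $\bi$ equals $V_{\bi}(\sigma)$. If $\sigma$ is transcendental and $\bi$ shares its first $n$ symbols with the itinerary of $X(\sigma)$, then, in a neighborhood of $\sigma$,
\begin{align}
w_n=V_{\bi^{(n)}}+(X-V_{\bi})/\Pi_n^{\bi}\,.\label{eq:wn}
\end{align}

\textit{Step 2 (A fixed parameter).} Fix a transcendental $\sigma$ and write $f=f_\sigma$. Let $\bk$ be the itinerary of $0$ and let $c_n:=f^{n}(0)$. Extend functions on $Y$ by zero to $\R$. Then
\begin{align}
\mathcal L\psi(v)=\mathbf 1_{v>0}\sum_{\pm}|p_{\pm}|\,\psi(\sigma+p_{\pm}v)\,.\nonumber
\end{align}
If $\mathcal L\psi=\psi\in BV$, the measure $d\psi$ satisfies $d\psi=\psi(0^{+})\delta_0+\mathcal M\,d\psi$. Here $\mathcal M$ restricts a measure to $w\neq\sigma$, divides it by $f'$ and pushes it forward by $f$. As $\mathcal M$ is a strict contraction in total variation,
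\begin{align}
d\psi=\psi(0^{+})\sum_{n\geq0}\Pi_n^{\bk}\,\delta_{c_n}\,,\label{eq:rho}
\end{align}
which is a form of the classical density formula \cite{ITN}. Thus the fixed space of $\mathcal L$ is spanned by one probability density $\rho$, and $\rho(0^{+})>0$.

Differentiating (\ref{eq:V}) and iterating gives $V_{\bk}'(\sigma)=\sum_n\Pi_n^{\bk}\zeta(c_n)$, where $\zeta(w):=1+(w-\sigma)p_{\pm}'/p_{\pm}$. The function $\zeta$ is continuous and both its slopes are negative. By (\ref{eq:rho}),
\begin{align}
V_{\bk}'(\sigma)=-\frac{1}{\rho(0^{+})}\int\zeta'(w)\rho(w)\,dw>0\,.\label{eq:crit}
\end{align}
This is the known transversality of the turning point, cf.~\cite{MV,Sch}.

Since its fixed space is spanned by $\rho$, the spectral property of $\mathcal L$ makes $\mathrm{Id}-\mathcal L$ invertible on the zero-mean functions in $BV$. The sums $\sum_{j<l}\mathcal L^{j}$ are therefore uniformly bounded on that subspace. For $\phi\in BV$, put $\bar\phi:=\phi-\int\phi\rho$ and $\psi_i:=\bar\phi\,\mathcal L^{i}1$. Then
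\begin{align}
\int_Y\Big(\sum_{j<l}\bar\phi\circ f^{j}\Big)^{2}&\leq2\sum_{i<l}\int_Y\bar\phi\sum_{j<l-i}\mathcal L^{j}\Big(\psi_i-\rho\!\int\!\psi_i\Big)\nonumber\\
&\leq C\,l\,\|\phi\|_{BV}^{2}\,.\nonumber
\end{align}
Take $\phi_l(w):=\min\{1/w,l^{1/4}\}$. Its norm is $\mathcal O(l^{1/4})$, and $\int\phi_l\rho\asymp\ln l$ because $\rho(0^{+})>0$. By Chebyshev's inequality, there is an integer $M$ such that, for all $l\geq M$,
\begin{align}
\begin{split}
B_l(\sigma)&:=\Big\{w\in Y:\sum_{j<l}\phi_l(f_{\sigma}^{j}w)\leq\frac{l\ln l}{M}\Big\}\\
&\text{satisfies}\quad\Leb B_l(\sigma)\leq Ml^{-1/2}\,.
\end{split}\label{eq:bad}
\end{align}
Let $\Sigma_M$ be the set of transcendental $\sigma$ for which a given $M$ works.

\textit{Step 3 (Transversality almost everywhere).} Let $E$ be the Borel set of transcendental $\sigma\in D$ for which $w_n'(\sigma)$ is bounded in $n$. Differentiate (\ref{eq:wn}), with $\bi$ the itinerary of $X(\sigma)$. This shows that $\sigma\in E$ exactly when $(X-V_{\bi})'(\sigma)=0$, and that in this case $w_n'(\sigma)=V_{\bi^{(n)}}'(\sigma)$ for all $n$. We prove that $\Leb E=0$. The argument was suggested by the isolation of tangencies to holomorphic laminations \cite{BLS}.

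Fix $\sigma_0\in E$, and let $\bi$ and $\bk$ be the itineraries of $X(\sigma_0)$ and $0$ under $f_{\sigma_0}$. The function $\Phi:=X-V_{\bi}$ is analytic on $(0,1)$. It is not identically zero, because $X$ has a pole at $1$ and $V_{\bi}$ does not. With $u:=\sigma-\sigma_0$, we thus have $\Phi\sim Au^{d}$ for some $A\neq0$ and $d\geq2$.

Let $\sigma\to\sigma_0$ within $E\setminus\{\sigma_0\}$. Since $\Phi(\sigma)\neq0$, the itinerary $\bj$ of $X(\sigma)$ first differs from $\bi$ at some index $n=n(\sigma)$. Put $\Psi:=\Phi/\Pi_n^{\bi}$. By (\ref{eq:wn}), at the point $\sigma$,
\begin{align}
\Psi=V_{\bj^{(n)}}-V_{\bi^{(n)}}\,,\qquad\Psi'=V_{\bj^{(n)}}'-V_{\bi^{(n)}}'\,,\label{eq:Psi}
\end{align}
and both quantities are bounded. The bound on $\Psi$ gives $n=\mathcal O(\ln(1/|u|))$. The logarithmic derivative of $\Pi_n^{\bi}$ is $\mathcal O(n)$, so
\begin{align}
\Psi'\sim\frac{d\,\Psi}{u}\sim\frac{d\,A\,u^{d-1}}{\Pi_n^{\bi}(\sigma_0)}\,.\label{eq:asym}
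\end{align}
The bound on $\Psi'$ now gives $\Psi\to0$, and hence $w_n(\sigma)-w_n(\sigma_0)\to0$.

These two points lie on opposite sides of their respective turning points. Therefore $w_{n+1}(\sigma)$ and $w_{n+1}(\sigma_0)$ both tend to $0$. As the $f_{\sigma_0}$-orbit of $0$ avoids $\sigma_0$, both $\bj^{(n+1)}$ and $\bi^{(n+1)}$ tend to $\bk$. Using (\ref{eq:Psi}), (\ref{eq:V}), $V_{\bk}(\sigma_0)=0$ and (\ref{eq:crit}), we obtain
\begin{align}
|\Psi'|\to\big(p_+(\sigma_0)-p_-(\sigma_0)\big)V_{\bk}'(\sigma_0)>0\,.\nonumber
\end{align}
By (\ref{eq:asym}), $|u|\sim\ell_n:=C|\Pi_n^{\bi}(\sigma_0)|^{1/(d-1)}$ for a constant $C>0$. The ratios $\ell_{n+1}/\ell_n$ are bounded by a number less than one.

Hence, for each $\nu>0$ and all small $r$, the points of $E$ with $0<|u|<r$ lie in the sets $\{||u|-\ell_n|\leq\nu\ell_n\}$ with $\ell_n\leq2r$. These sets have total measure $\mathcal O(\nu r)$. So $E$ has density zero at each of its points, and $\Leb E=0$ by the Lebesgue density theorem.

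\textit{Step 4 (Parameter intervals).} Fix a transcendental $\sigma_0\in D\setminus E$. It suffices to prove (\ref{eq:nlogn}) almost everywhere on some open interval $I\ni\sigma_0$, since countably many such intervals cover almost all of $D$. From $p_{\pm}w_{n+1}=w_n-\sigma$,
\begin{align}
|p_{\pm}w_{n+1}'-w_n'|\leq2\,.\label{eq:rec}
\end{align}
Choose $\lambda>1$ and $I$ so that $|p_{\pm}|\leq\lambda^{-2}$ on $I$. Discarding finitely many terms of the orbit does not affect (\ref{eq:nlogn}). After doing so and shrinking $I$, we may assume that $w_0$ is smooth on the closure of $I$, with $|w_0'|\geq\max\{4,2\lambda/(\lambda-1)\}$. Then (\ref{eq:rec}) gives $|w_{n+1}'|\geq\lambda|w_n'|$ for all $n$.

An \emph{$n$-cylinder} is a maximal open subinterval of $I$ on which $w_j(\sigma)\neq\sigma$ for all $j<n$. On it, $w_n$ and $w_n-\sigma$ are strictly monotone. It therefore has length at most $\lambda^{-n}$ and splits into at most two $(n+1)$-cylinders.

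By (\ref{eq:rec}), the ratio of $w_{n+1}'\Pi_{n+1}$ to $w_n'\Pi_n$ is within $\lambda^{-n}/2$ of one, so $|w_n'\Pi_n|\asymp1$. Also, $\ln|\Pi_n|$ varies by $\mathcal O(n\lambda^{-n})$ on an $n$-cylinder $J$. Consequently,
\begin{align}
z(J):=\sup_J\frac{1}{|w_n'|}\leq C\,\frac{\Leb J}{\Leb w_n(J)}\,.\label{eq:z}
\end{align}

We claim that the sums $Z_n:=\sum_Jz(J)$ over all $n$-cylinders are bounded. Choose $l_0$ with $\lambda^{l_0}\geq4$. The turning point of $f_{\sigma_0}$ is not periodic. After shrinking $I$, there is thus $\gamma>0$ such that $\sigma\in I$ and $|w-\sigma|\leq\gamma$ imply $f_{\sigma}^{j}(w)\neq\sigma$ for $1\leq j\leq l_0$.

By the Lipschitz bounds of Step 1, there is $\gamma'>0$ with the following property. If $\Leb w_n(J)<\gamma'$, then each function $w_{n+j}-\sigma$ with $j\leq l_0$ varies by at most $\gamma$ on $J$. Such a $J$ is cut at most once in the next $l_0$ steps, so it contributes at most $z(J)/2$ to $Z_{n+l_0}$. By (\ref{eq:z}), the other cylinders together contribute at most $2^{l_0}C/\gamma'$. Hence $Z_{n+l_0}\leq Z_n/2+2^{l_0}C/\gamma'$, which proves the claim.

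It follows that, for any measurable sets $B_J$ indexed by $n$-cylinders,
\begin{align}
\sum_J\Leb\{\sigma\in J:w_n(\sigma)\in B_J\}\leq C\max_J\Leb B_J\,,\label{eq:dens}
\end{align}
with $C$ independent of $n$.

\textit{Step 5 (Upper estimate).} By (\ref{eq:dens}), for $n\geq2$,
\begin{align}
\int_I\sum_{j<n}\min\{1/w_j,n^{2}\}\,d\sigma&\leq Cn\ln n\,,\nonumber\\
\Leb\{\sigma\in I:\min_{j<n}w_j<n^{-2}\}&\leq C/n\,.\nonumber
\end{align}
Let $n$ run through the powers of two. By the Borel--Cantelli lemma, the truncation is eventually inactive for almost every $\sigma$. Fatou's lemma then gives the right inequality in (\ref{eq:nlogn}).

\textit{Step 6 (Lower estimate).} Fix $M$. Let $l\geq M$ be a power of two and let $n=l^{2}$. Split the indices in $[n,2n)$ into $l$ blocks of length $l$, and consider the block starting at $i$. In each $i$-cylinder $J$ that meets $\Sigma_M$, pick $\sigma_J\in J\cap\Sigma_M$. Call the block \emph{bad} for $\sigma\in J$ if $w_i(\sigma)\in B_l(\sigma_J)$.

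By (\ref{eq:bad}) and (\ref{eq:dens}), each block is bad on a set of measure at most $CMl^{-1/2}$. By Markov's inequality, the set on which at least half of the blocks are bad has measure at most $2CMl^{-1/2}$. This is summable over the powers of two.

Now let $\sigma\in\Sigma_M\cap J$ and suppose that the block is not bad. For $j<l$,
\begin{align}
|w_{i+j}(\sigma)-f_{\sigma_J}^{j}(w_i(\sigma))|\leq4\cdot2^{l}\lambda^{-l^{2}}\,.\nonumber
\end{align}
Since $\phi_l$ is $l^{1/2}$-Lipschitz, the block contributes at least $l\ln l/M-1$ to $S_{2n}$ when $l$ is large. By Borel--Cantelli, almost every $\sigma\in\Sigma_M\cap I$ satisfies $S_{2n}\geq n\ln n/(5M)$ for all large $n$ that are powers of four. As $S_n$ is increasing and the sets $\Sigma_M$ exhaust the transcendental parameters, the left inequality in (\ref{eq:nlogn}) follows. \hfill$\blacksquare$

Let $\Sigma$ be the set of transcendental $\sigma\in(0,1/4)$ at which (\ref{eq:nlogn}) holds for every $X\in\mathcal X$ with $0<X(\sigma)<1/2$. Since $\mathcal X$ is countable, $\Sigma$ has full measure in $(0,1/4)$. It does not depend on the map, the other design parameters or the initial condition.

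\subsection{Zero Event Rate Above the Critical Offset}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold. Fix the map, $a$, $k$, an offset $\varepsilon>\bar d$ and any $R>0$, and set
\begin{align}
r_{\varepsilon}:=\sqrt{a^{2}+\frac{2(\varepsilon-\bar d)}{ah}}\,.\label{eq:r}
\end{align}
There are constants $\omega^{\ast},c,C>0$ such that, whenever
\begin{align}
\omega\geq\omega^{\ast}\,,\qquad0\leq\sigma\leq c/\omega\,,\qquad|\theta(0)-\theta^{\ast}|\leq R\,,\label{eq:range}
\end{align}
the solution exists for all $t\geq0$, has no Zeno behavior, and has the following properties.
\begin{enumerate}
\item[(a)] (Accuracy) $|\theta(t)-\theta^{\ast}|\leq r_{\varepsilon}+C(\sigma\omega+1/\omega)$ for all $t\geq C$, and
\begin{align}
\limsup_{t\to\infty}|\theta(t)-\theta^{\ast}|\leq r_{\varepsilon}+C\left(\sigma+\frac1\omega\right).\label{eq:acc}
\end{align}
\item[(b)] (Every threshold) $\limsup_{t\to\infty}N(t)/t\leq C\sigma\omega$. If $\sigma=0$, at most $C\omega$ events occur in total.
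\item[(c)] (Almost every threshold) If $\sigma\in\Sigma$ and at least one event occurs, then
\begin{align}
0<\limsup_{t\to\infty}\frac{N(t)\ln t}{t}<\infty\,.\label{eq:law}
\end{align}
\end{enumerate}
\end{theorem}

\textit{Proof:} We use the constants of Section~\ref{sec:period} with $\bar x:=\max\{R/a,\xi+1\}$. Note that $r_{\varepsilon}=a(1+\xi)$. Put
\begin{align}
W:=\frac{14K^{2}\bar x}{\alpha}\,\frac{\sigma}{\mu}\,.\nonumber
\end{align}
Choose $\eta_1\in(0,\eta_0]$ so small that $4\pi K\eta_1<\xi/2$ and
\begin{align}
\frac{1+\eta_1}{1-\eta_1}+8\pi K^{2}\eta_1\leq\min\{1+\beta,P(\xi+1)\}\,.\label{eq:eta1}
\end{align}
Since $\mu\omega$ is constant, we can choose $\omega^{\ast}$ and $c$ so that (\ref{eq:range}) implies $\mu\leq\eta_1$ and $W\leq\eta_1$. Then also $2\sigma\leq W$, $4\pi W\leq\alpha$ and $\alpha\mu\leq\xi$.

\textit{A. Reduction to the tent map.}

\textit{Step 1 (The transient).} No event occurs on $[0,\alpha]$, where $|G|\leq1/16$. Thus (\ref{eq:hyp}) holds for $j=0$, with $g_0=0$. A period moves $x$ by less than $\xi/2$, so by Lemma~\ref{lem:period}(i) an active period reduces $|x|$ by at least $\alpha\mu$.

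If the first $j$ periods are active, induction therefore gives $j\leq\bar x/(\alpha\mu)$, $|g_j|\leq14K^{2}\sigma j\leq W$, and (\ref{eq:hyp}). Hence there is a first idle period $j_0$. It satisfies (\ref{eq:hyp}) and
\begin{align}
j_0\leq\frac{\bar x}{\alpha\mu}\,,\qquad w_0:=|g_{j_0}|\leq W\,.\label{eq:j0}
\end{align}

\textit{Step 2 (Silence certifies accuracy).} Let period $j$ be idle, with (\ref{eq:hyp}) and $|g_j|\leq W$. Throughout it, $|G|\leq(1+|g_j|)/(1-\sigma)$. Evaluating this at its two peaks and using (\ref{eq:apriori}), we find
\begin{align}
P(x(s))\leq\frac{1+|g_j|}{1-\sigma}+8\pi K^{2}\mu\,,\quad s\in[s_j,s_{j+3}]\,.\label{eq:P}
\end{align}
By (\ref{eq:eta1}), $P(x)\leq1+\beta$ and $|x|\leq\bar x$ on that interval. If period $j+1$ is idle, it therefore satisfies the hypotheses of this step again. If it is active, Lemma~\ref{lem:period}(ii) applies to it.

\textit{Step 3 (Events oppose the drift).} Let $j$ be as in Step 2 and let period $j+1$ be active. We treat the case $x_{j+1}\geq\xi/2$. The other case follows by reversing all signs. Then $x>0$ on $[s_j,s_{j+3}]$, and the first event of period $j+1$ is an up event.

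Continue the trajectory slightly past this event with the control held. By Definition~\ref{def}, we reach a time $s$ in period $j+1$ with $G(s)>U(g_j)\geq G(s-2\pi)$. Here $\sin s>0$, and $\Gamma(r,\cdot)$ is increasing on $[0,\infty)$ for $r>0$. Hence $x(s)>x(s-2\pi)$, which means that $g_j<0$. By Lemmas~\ref{lem:period}(ii) and \ref{lem:held},
\begin{align}
g_{j+2}\geq g_j\,,\qquad w^{+}:=|g_{j+2}|=f_{\sigma}(|g_j|)\leq W\,.\label{eq:kick}
\end{align}

\textit{Step 4 (Waiting times).} Suppose that there is a next active period $i\geq j+2$. Lemma~\ref{lem:period}(ii) applies to it, by (\ref{eq:P}) if $i=j+2$ and by repeated use of Step 2 otherwise. We claim that
\begin{align}
2\pi(i-j-2)\,w^{+}\geq\alpha/2\,.\label{eq:wait}
\end{align}
If $x_i\leq-\xi/2$, then $x$ has covered a distance of at least $\xi/2\geq\alpha\mu/2$ at speed $\mu w^{+}$, and (\ref{eq:wait}) follows.

If $x_i\geq\xi/2$, continue the trajectory past the first event of period $i$ as in Step 3. This gives a time $s$ in period $i$, and a time $s':=s-2\pi(i-j)$ in period $j$, with
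\begin{align}
G(s)>U(g_{j+2})\geq U(g_j)\geq G(s')\,.\nonumber
\end{align}
Again $x(s)>x(s')$. The interval $[s',s]$ consists of period $j+1$, of $i-j-2$ idle periods, and of two pieces of total length $2\pi$ on which $|g|\leq W$. By Lemma~\ref{lem:period}(i),
\begin{align}
0<x(s)-x(s')\leq\mu\left(-\alpha+2\pi(i-j-2)w^{+}+2\pi W\right).\nonumber
\end{align}
Since $2\pi W\leq\alpha/2$, this proves (\ref{eq:wait}).

In particular, period $j+2$ is idle, so Steps 2--4 can be repeated indefinitely. The solution is therefore global, and its events are at least $1/(2K)$ apart in $s$.

Let $j_1<j_2<\cdots$ be the active periods after $j_0$. By (\ref{eq:kick}), the value of $|g|$ between periods $j_n$ and $j_{n+1}$ is exactly
\begin{align}
w_n=f_{\sigma}^{n}(w_0)\,.\label{eq:orbit}
\end{align}
If $w_n=0$, then $x$ is constant, an idle period repeats forever, and the sequence stops. If $w_n>0$, then $x$ moves at speed $\mu w_n$ while staying in $[-\bar x,\bar x]$, so $j_{n+1}$ exists. For $n\geq1$ we obtain
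\begin{align}
\frac{\alpha}{4\pi w_n}\leq j_{n+1}-j_n-1\leq\frac{\bar x}{\pi\mu w_n}\,.\label{eq:flight}
\end{align}

\textit{B. Accuracy and event count.}

By (\ref{eq:j0}), the time $s_{j_0}/\omega$ is bounded independently of $\omega$, and at most $14Kj_0=\mathcal O(\omega)$ events precede it. Every later period is idle or follows an idle one, so (\ref{eq:P}) applies to it. Since $P(x)-1\geq2b(|x|-\xi)$ for $|x|\geq\xi$,
\begin{align}
|\theta-\theta^{\ast}|\leq a(1+|x|)\leq r_{\varepsilon}+C(|g_j|+\sigma+\mu)\,,\nonumber
\end{align}
where $j$ is the current or preceding idle period. Here $|g_j|\leq W=\mathcal O(\sigma\omega)$. If $\sigma=0$, then $w_0=0$ and no further event occurs. If $\sigma>0$, then by Lemma~\ref{lem:held}(ii) the sequence (\ref{eq:orbit}) either stops at $0$ or eventually stays in $[0,2\sigma]$. This proves (a).

Each period $j_n$ with $n\geq1$ contains two events. With $w_n\leq2\sigma$, (\ref{eq:flight}) gives $\limsup N(t)/t\leq8\sigma\omega/\alpha$, which completes (b).

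Finally, let $\sigma\in\Sigma$. If $j_0=0$, then $w_0=0$ and no event ever occurs. Otherwise, Lemma~\ref{lem:held}(i) gives $w_0=X(\sigma)$ for some $X\in\mathcal X$. As $\sigma$ is transcendental, no $w_n$ vanishes, and (\ref{eq:nlogn}) holds by the definition of $\Sigma$. By (\ref{eq:flight}), the times $T_n:=s_{j_n}/\omega$ satisfy $T_n\asymp S_n$, and $N(t)=2n+\mathcal O(1)$ on $[T_n,T_{n+1})$.

The left inequality in (\ref{eq:nlogn}) gives $n\ln n=\mathcal O(t)$ on these intervals, so $N(t)=\mathcal O(t/\ln t)$. Both inequalities together give $T_n\asymp n\ln n$ along a subsequence, on which $N(T_n)\asymp T_n/\ln T_n$. This proves (\ref{eq:law}). \hfill$\blacksquare$

\subsection{Discussion}

\begin{remark}[What is sharp]
Fix $\varepsilon\neq\bar d$ and a large $\omega$, and let $\sigma$ be small. If $\varepsilon<\bar d$, the long-run event rate is at least $\omega/(3\pi)$. If $\varepsilon>\bar d$, it is zero for almost every $\sigma$. The critical offset is thus exactly $\bar d$ in the limit of small $\sigma$. The accuracy is also asymptotically optimal, because (\ref{eq:acc}) tends to the probing amplitude $a$ as $\varepsilon\downarrow\bar d$ and $\omega\to\infty$. By contrast, (\ref{eq:SG}) requires $\varepsilon\leq\bar d/9216$ and $R<a/24$. Items (b) and (c) further show that the relative threshold can cost transmissions: for almost every small $\sigma>0$, a count that is finite at $\sigma=0$ becomes infinite once a single event occurs.
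\end{remark}

\begin{remark}[The restriction on $\sigma\omega$]
This restriction serves only to bound $w_0$ in Step 1, and it can be dropped near the residual set. Suppose that $P(x(0))\leq1+\eta_1/2$, $\sigma\leq\eta_1/2$ and $2\pi K^{2}\mu\leq\eta_1/2$. Take $x(0)>0$ for definiteness. During the initial active periods $x_j$ decreases, so Lemma~\ref{lem:period}(ii) applies. If $0\leq g_j\leq\eta_1$, then $U(g_j)$, being a value of $G$, lies in $[1,1+\eta_1]$. Hence $0\leq g_{j+1}\leq\eta_1$. The proof then runs with $W:=\eta_1$. It gives (\ref{eq:acc}), (b) and (c) for a fixed small $\sigma$ and all large $\omega$.
\end{remark}

\begin{remark}[Limitations]
Choosing $\varepsilon>\bar d$ requires upper bounds on $|Q^{\ast}|$ and $h$. Overestimating them costs accuracy, since $r_\varepsilon$ corresponds to the output error $a^{2}h/2+(\varepsilon-\bar d)/a$. The constants in (\ref{eq:law}) are not claimed to be uniform in $\sigma$, $\omega$ or $\theta(0)$. We do not treat maps with $Q^{\ast}H^{\ast}<0$, offsets in $[(1-\sigma)\bar d,\bar d]$, or distant initial conditions when $\sigma\omega$ is large.
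\end{remark}

\section{NUMERICAL EXAMPLE}

We evaluate the bounds on the data of \cite[Sec.~V]{S}, without running a simulation. There $H^{\ast}=4$, $Q^{\ast}=1$, $a=0.2$, $k=-1$, $\omega=3$, $\sigma=0.1$ and $\varepsilon=0.01$. Since $\bar d=0.216$, the offset is far below the critical value.

Theorem~\ref{thm:low}(b) with $A=0.2$ gives at least $12$ events between consecutive peaks. A horizon of $200$~s contains $191$ peaks, hence at least $2280$ events. If the trigger is checked on a grid of step $10^{-3}$~s, the held value must still change sign from peak to peak, which requires at least $190$ updates. The $13$ updates reported in \cite{S} are therefore not compatible with the rule and parameters stated there. This does not affect the stability theorem of \cite{S}.

Long straight drifts separated by rare updates do occur above the critical offset. For the same map and amplitude, $\varepsilon=0.22$ gives $r_{\varepsilon}=\sqrt{0.05}\approx0.224$, compared with $a=0.2$. For large $\omega$ and almost every sufficiently small $\sigma$, Theorem~\ref{thm:up} guarantees this accuracy up to $\mathcal O(1/\omega)$, with zero long-run event rate.

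\section{CONCLUSIONS}

For scalar quadratic maps that do not change sign and small relative thresholds, the communication cost of the loop of \cite{S} changes order at the offset $\bar d$. Below it, events keep pace with the dither. Above it, for a fast dither and small $\sigma\omega$, the loop converges semi-globally and then updates only in isolated pairs. The waiting times between pairs are comparable to the reciprocals of a skew tent map orbit, which yields the $t/\ln t$ law for almost every relative threshold. Whether the multivariable loop of \cite{M} has a similar critical offset remains open.

\end{document}
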